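# Cyclic and Inductive Proofs for the Linear-Time μ-Calculus: A Polynomial Translation of Annotated Cycles and the Length of Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare cyclic proofs with proofs by explicit induction for the linear-time μ-calculus, which contains linear temporal logic (LTL). The inductive system is Kozen's, with simultaneous fixed points, all propositional tautologies as axioms, and formulae stored as circuits. The formulae to be proved are guarded and may have any alternation depth. We address two problems, *translation* and *proof length*. For the first, we show that every annotated cyclic proof over linear nested sequents, with or without cuts, can be turned into an inductive proof in polynomial time. For the second, we show that every valid formula has a proof with polynomially many inductions, and that polynomially many lines always suffice if and only if PSPACE ⊆ NP/poly. The same equivalence holds for the standard axiomatization of LTL. The upper bounds for the μ-calculus rest on one construction: signatures witnessing the truth of nested fixed points are definable in polynomial size, and Kozen's system proves their laws in polynomial size.

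## 1 Introduction

Fixed-point logics admit two styles of proof. An *inductive proof* supplies an invariant for each fixed point that it reasons about. A *cyclic proof* unfolds fixed points until a sequent repeats, and is sound because a counter-model would yield an infinite descent. Cyclic proofs are easier to find, while inductive proofs consist of locally sound steps. How the two styles compare is a basic question of the subject [4].

Passing from cycles to induction is difficult for a specific reason. A cycle may make progress on a *set* of formulae whose traces split and merge. Its soundness argument then compares the stages at which these formulae become true, and a propositional language has no names for stages. We call the task of finding small invariants for such cycles the *translation problem*.

The *proof length problem* asks how many lines an inductive proof needs. For the modal logic K, Hrubeš [13] proved an exponential lower bound that holds even when all propositional tautologies are axioms. His argument uses branching, and so does not apply to linear time.

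We study both problems for the linear-time μ-calculus. Our inductive system, $\mathsf{Koz}$, is Kozen's axiomatization with simultaneous fixed points and with all propositional tautologies as axioms. Size is measured with shared subformulae. End formulae, and the formulae in cyclic proofs, are guarded.

Our first contribution is the *Signature Theorem* (Theorem 4.5). It defines, inside the logic, a winning strategy for the evaluation game together with a progress measure, and derives their laws in $\mathsf{Koz}$. The construction takes polynomial time regardless of alternation depth.

Our second contribution solves the translation problem for *annotated* cyclic proofs, in which names or a focus record progress. Such proofs, with arbitrary guarded cuts, translate into $\mathsf{Koz}$ in polynomial time (Theorem 5.1). The translation neither unfolds the proof nor determinizes an automaton.

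Our third contribution identifies the proof length problem with a question about circuits. Polynomially many applications of induction always suffice (Theorem 6.2). Polynomially many lines always suffice exactly when PSPACE ⊆ NP/poly, both for the μ-calculus and for LTL (Theorem 6.4). Thus a superpolynomial lower bound on lines for linear time is equivalent to a nondeterministic circuit lower bound for PSPACE.

**The Linear-Time μ-Calculus and Related Translations.** Kozen's axioms [18] were proved complete by Walukiewicz [27], and for linear time by Kaivola [15]. Dax, Hofmann and Lange [7] gave a non-wellfounded calculus for linear time. The closest earlier work is that of Doumane, Baelde, Hirschi and Saurin [9], who translate cyclic proofs satisfying an additional criterion, and of Doumane [8], who obtains constructive completeness through transformations of automata. Direct translations of restricted cyclic systems for branching time appear in [1, 2]. Kloibhofer [17] showed that the restriction in [1] loses completeness. In first-order settings, where stages can be named, general translations are known [6, 12]; that of Das [6] is exponential. We know of no earlier polynomial translation covering the full alternation hierarchy over linear time.

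Our sequents follow the cyclic linear nested sequents of Lyon and Zenger [20], who propose their calculus as a source of proof certificates for LTL. Our annotations abstract from the names of Jungteerapanich and Stirling [14, 25] and from focus systems [22].

Several classical ideas enter the proofs:

- Signatures are due to Streett and Emerson [26].
- Lemma 4.3 adapts Moschovakis's stage comparison [23].
- The chains in Lemma 4.4 are modeled on backward deterministic automata [5, 24].
- The layers in Theorem 4.5 follow Kupferman and Vardi [19] and Zielonka [28].
- Lemma 3.3 is a ranking rule in the style of Manna and Pnueli [21].
- Lemma 6.3 combines Hrubeš's method with fusion for nondeterministic circuits [16].

Theorem 6.4 is similar in spirit to a characterization of Beyersdorff and Pich for QBF [3].

**Outline of Paper.** Section 2 fixes the logic, and Section 3 defines the two kinds of proof. Section 4 proves the Signature Theorem. Section 5 gives the translation, Section 6 treats proof length, and Section 7 lists open questions.

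## 2 Logical Preliminaries: The Linear-Time μ-Calculus

Formulae are built from atoms $p$ and variables $x$ by the grammar
$$A ::= p \mid x \mid \top \mid \bot \mid \neg A \mid A\wedge A \mid A\vee A \mid \mathtt XA \mid \mu_i\bar x.\bar A \mid \nu_i\bar x.\bar A,$$
where negation is applied only to closed formulae. Formulae are interpreted at the positions of an infinite word, and $\mathtt X$ refers to the next position. The formula $\mu_i\bar x.\bar A$ denotes the $i$-th component of the least solution of $\bar x=\bar A$, and $\nu_i\bar x.\bar A$ that of the greatest. A closed formula is *valid* if it holds at every position of every word.

We put $B\,\mathtt U\,C:=\mu x.\,C\vee(B\wedge\mathtt Xx)$, $\mathtt FB:=\top\,\mathtt U\,B$ and $\mathtt GB:=\neg\mathtt F\neg B$. An *LTL formula* is a closed formula whose fixed points all have the form $B\,\mathtt U\,C$.

We often work with tuples of formulae and apply connectives to them componentwise. We write $\eta x.B$ for the tuple of all components of a fixed point, where $\eta\in\{\mu,\nu\}$. For tuples $c,c'$, the expression $c\le c'$ is the formula $\bigwedge_q(c_q\to c'_q)$, and $c\equiv c'$ is $c\le c'\wedge c'\le c$. A tuple may also be read as a binary number, and we write $\preceq$ for the Boolean circuit comparing two such numbers.

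The *length* of a formula is its number of symbols. Its *size* is measured as a circuit: bound variables are renamed so that distinct binders bind distinct variables, and equal subformulae are stored once.

A formula is *plain* if it is closed, negates only atoms, and has only one-variable binders. Its *dual* $A^\partial$ is obtained by exchanging $p$ with $\neg p$, $\top$ with $\bot$, $\wedge$ with $\vee$, $\mu$ with $\nu$, and each variable $x$ with a partner $x^\partial$. A plain formula is *guarded* if every occurrence of a variable is separated from its binder by an $\mathtt X$.

**Definition 2.1.** A *stock* is a finite set of guarded formulae, closed under duals, in which each variable has a unique binder. Its *graph* has as its set $Q$ of vertices all subformulae, with $\eta x.B$ identified with $x$. Literals and constants have no outgoing edges. There are *local* edges from a conjunction or disjunction to its two arguments, and from $x$ to the body of its binder. There is a *temporal* edge from $\mathtt XB$ to $B$.

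We list the variables as $x_1,\dots,x_d$ so that inner binders precede outer ones, and let $\eta_k$ be the type of $x_k$. An edge has *priority* $k$ if its target is $x_k$, and priority $0$ otherwise. We set $\eta_0:=\nu$, and call $k$ a *$\mu$-priority* if $\eta_k=\mu$.

Put $n:=|Q|$. By guardedness, the local edges form an acyclic graph. Each vertex $q$ denotes a closed formula $T_q$ of polynomial size, obtained by replacing free variables with their binders, innermost first. Let $\gamma_q$ be the Boolean operation of $q$. This is $\wedge$ or $\vee$ for these connectives, the identity for $\mathtt X$ and for variables, and $q$ itself for literals and constants.

The *evaluation game* on a word is played on pairs $(q,t)$. Moves follow edges, and temporal edges increase $t$ by one. Verifier moves at disjunctions and her opponent at conjunctions. She wins a finite play if it ends in a true literal or in $\top$. She wins an infinite play if its largest recurring priority is not a $\mu$-priority. We use the standard fact that she has a winning strategy from $(q,t)$ iff $T_q$ holds at $t$ [10, 26].

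## 3 Inductive and Cyclic Proofs

**Inductive Proofs.** The lines of an inductive proof are closed formulae.

**Definition 3.1.** The axioms of $\mathsf{Koz}$ are all instances of propositional tautologies and
$$\mathtt X(A\to B)\to(\mathtt XA\to\mathtt XB),\qquad \mathtt X\neg A\leftrightarrow\neg\mathtt XA,\qquad B(\mu x.B)\le\mu x.B,\qquad \nu x.B\le B(\nu x.B).$$
Its rules are modus ponens, necessitation (from $A$ infer $\mathtt XA$), and the *induction rules*
$$\frac{B(c)\le c}{\mu x.B\le c}\qquad\qquad\frac{c\le B(c)}{c\le\nu x.B}.$$
The system $\mathsf{Koz}_{\mathtt U}$ is the restriction of $\mathsf{Koz}$ to LTL formulae.

The system $\mathsf{Koz}_{\mathtt U}$ is a standard presentation of the complete axiomatization of LTL [11]. We use its completeness only to obtain derivations of finitely many fixed schemes, such as $\mathtt{FG}B\wedge\mathtt{FG}C\to\mathtt{FG}(B\wedge C)$.

We call a derivation *short* if it can be constructed in polynomial time from the given data. The formulae in our short derivations arise by substituting closed formulae built earlier into templates of polynomial size. Closed formulae are shared, so the sizes of successive constructions add up and do not multiply.

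**Lemma 3.2.** *The following have short derivations.*

1. *(Local reasoning.) Any formula that follows propositionally from derived formulae $A$ and their shifts $\mathtt X^iA$, with $i$ polynomially bounded, once $\mathtt X$ is distributed over the Boolean connectives.*
2. *(Monotonicity.) $K\to(B(c)\to B(c'))$, given $K\to\mathtt XK$ and $K\to c\le c'$.*
3. *(Unfolding.) $\eta x.B\equiv B(\eta x.B)$.*
4. *(Relativized induction.) $\mathtt G(B(c)\le c)\to\mu x.B\le c$.*
5. *(Duality.) $T_{q^\partial}\leftrightarrow\neg T_q$.*

*Proof.* For (1), apply necessitation and distribute $\mathtt X$ one gate at a time. No induction rule is used.

Item (2) is proved by induction on $B$. At a $\mu$-binder the invariant is $K\to s'$, where $s'$ is the fixed point on the right. At a $\nu$-binder it is $K\wedge s$, where $s$ is the fixed point on the left. Each variable is instantiated once on each side, so each subformula is treated once.

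Item (3) follows from (2), the fixed-point axiom and the induction rule. For (4), let $K$ be the antecedent. By (2), $K\to c$ satisfies the premise of the induction rule. Each direction of (5) is an induction as in (2), with partner variables instantiated by complementary formulae. ∎

Local reasoning allows us to argue about truth values at finitely many consecutive positions. We do so freely, writing $c_t$ for the set of components of $c$ that are true at position $t$.

**Lemma 3.3 (Ranking).** *Let $I,H_1,\dots,H_m$ be closed formulae, $M$ a tuple of $b$ closed formulae, $\sigma_1,\dots,\sigma_m$ pairwise exclusive Boolean circuits, and $D\ge1$. Then $\neg I$ is derivable from*
$$I\to(\mathtt XI\wedge\mathtt XM\preceq M),\qquad (I\wedge\mathtt X^DM\equiv M)\to\bigvee_\ell(\sigma_\ell(M)\wedge\neg H_\ell),\qquad \mathtt FH_1,\dots,\mathtt FH_m.$$
*The derivation is an instance of a $\mathsf{Koz}_{\mathtt U}$-derivation constructible in time polynomial in $b$, $D$ and the size of the circuits.*

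*Proof.* Let $M_1$ be the most significant bit. Put $K_0:=I$ and $K_i:=K_{i-1}\wedge\mathtt G(M_i\leftrightarrow\mathtt XM_i)$. Each $K_i$ implies $\mathtt XK_i$, and $K_{i-1}$ implies $\mathtt XM_i\to M_i$. The scheme $\mathtt G(\mathtt XB\to B)\to\mathtt{FG}(B\leftrightarrow\mathtt XB)$ therefore gives $K_{i-1}\to\mathtt FK_i$. Hence $I\to\mathtt FK_b$.

By the second premise, $K_b$ implies some $\sigma_\ell(M)$. The formula $K_b\wedge\sigma_\ell(M)$ is preserved by $\mathtt X$ and implies $\neg H_\ell$. It thus implies $\mathtt G\neg H_\ell$, and is refuted by $\mathtt FH_\ell$. We obtain $\neg K_b$, and so $\neg I$. ∎

**Cyclic Proofs.** Fix a stock. A *linear nested sequent* is a list $\mathcal G=\Gamma_0/\!\!/\cdots/\!\!/\Gamma_r$ of sets of vertices, viewed as the set of pairs $(i,q)$ with $q\in\Gamma_i$. It asserts that the formulae $\mathtt X^iT_q$ are jointly unsatisfiable. The rules with conclusion $\mathcal G$ are as follows, and any member may be omitted from a premise.

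- *Axiom.* There is no premise if $\mathcal G$ contains $(i,\bot)$, or both $(i,q)$ and $(i,q^\partial)$.
- *Disjunction.* For a disjunction $(i,q)\in\mathcal G$, each of the two premises adds one disjunct to $\Gamma_i$.
- *Step.* For any other $(i,q)\in\mathcal G$, the premise adds the targets of all edges from $q$. A target goes into $\Gamma_i$ if the edge is local, and into $\Gamma_{i+1}$ otherwise.
- *Cut.* The premises add $(i,q)$ and $(i,q^\partial)$, respectively.
- *Shift.* The premise is $\Gamma_1/\!\!/\cdots/\!\!/\Gamma_r$.

A target added by a disjunction or step rule is *linked* to the principal member, with the priority of the edge. A retained member is linked to its copy in the conclusion with priority $0$.

A *cyclic derivation* is a finite rooted graph in which each node $v$ carries a sequent $\mathcal G_v$ and is the conclusion of a rule. *Arcs* lead from $v$ to its premises. Trees with buds and companions are a special case.

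**Definition 3.4.** A *name* consists of a $\mu$-priority $k$ and, for some nodes $v$, sets $D_v\subseteq S_v\subseteq\mathcal G_v$ with $S_v\neq\emptyset$. Consider an arc $v\to w$ with these sets defined at both ends. Let $D^+$ consist of the members of $S_w$ that are linked to $S_v$ with priority $k$, or to $D_v$ with priority at most $k$.

- The arc *preserves* the name if every member of $S_w$ is linked to $S_v$ with priority at most $k$, and $D_w\subseteq D^+$.
- It *resets* the name if, in addition, $D^+=S_w$ and $D_w=\emptyset$.

An *annotated cyclic proof* of a formula $A$ in the stock is a cyclic derivation of $\{(0,A^\partial)\}$ with a finite set of names, subject to one condition. For every nonempty strongly connected set of arcs, some name is preserved by all of these arcs and reset by one of them. The size of the proof includes the names and the lengths of the formulae in the stock.

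Intuitively, $S_v$ holds the formulae being tracked, and $D_v$ those that have unfolded $x_k$ since the last reset. In a system with names [14, 25], $S_v$ is the set of formulae bearing a given name, and $D_v$ is the set of those that also bear a later name for the same variable. A single focused until formula, as in [20], corresponds to a singleton $S_v$. The shift rule deletes the inert components that the cycles of [20] ignore.

Every cycle of an annotated proof contains a shift. Indeed, following links backward through many resets gives chains of links with arbitrarily many steps of priority $k$. Without shifts, such a chain can use only boundedly many edges, since local edges are acyclic and the number of components is bounded.

## 4 Definable Signatures

Fix a stock. We first write its formulae as one nested system of equations. We then analyze a single least fixed point by comparing its stages. Finally, we remove the levels of nesting one at a time.

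### 4.1 Nested Systems

A *system with levels* $0,\dots,k$ is a $Q$-tuple $f(x^0,\dots,x^k)$, where each $x^j$ is a $Q$-tuple of variables. Its components are built from these variables and closed formulae by $\wedge$, $\vee$ and $\mathtt X$. Its *solution* is
$$\mathrm{sol}(f):=\eta_kx^k.\cdots\eta_0x^0.f.$$
Unfolding each level once gives a short derivation of
$$\mathrm{sol}(f)\equiv f(\mathrm{sol}(f),\dots,\mathrm{sol}(f)).\tag{1}$$

For an edge $e$ of priority $j$ with target $q'$, let $\xi_e$ be $x^j_{q'}$ if $e$ is local, and $\mathtt Xx^j_{q'}$ otherwise. The *basic system* has levels $0,\dots,d$ and components $f^{\mathrm b}_q:=\gamma_q((\xi_e)_e)$. Here and below, $e$ ranges over the edges leaving $q$.

**Lemma 4.1.** *There is a short derivation of $T\equiv\mathrm{sol}(f^{\mathrm b})$.*

*Proof.* Let $\beta_k$ be the binder of $x_k$. To *flatten* a formula, replace its maximal fixed-point subformulae by their variables. Let $t^0_q$ be the flattening of $q$, or of the body of $q$ if $q$ is a variable. Put $t^k:=t^{k-1}[\beta_k/x_k]$.

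By the ordering of the variables, $\beta_k=\eta_kx_k.t^{k-1}_{x_k}$. Moreover, $t^d_q$ is $T_q$ or its unfolding. Each $t^k$ has polynomial size, since it consists of subformulae of the stock and one substituted copy of each binder.

Let $s^k$ be $f^{\mathrm b}$ with the levels $0,\dots,k$ bound. We derive $t^k\le s^k$ for any given closed values $c^j$ of the levels $j>k$, reading $x_j$ as $c^j_{x_j}$. For $k=0$ we have $t^0\equiv s^0$ by induction on subformulae, since edges of priority $0$ lead to proper subformulae. Let $k>0$.

*Case $\eta_k=\nu$.* Take $c^k:=t^k$. Unfolding gives $\beta_k\leftrightarrow c^k_{x_k}$. Hence $t^k\le t^{k-1}[c^k_{x_k}/x_k]\le s^{k-1}(c^k)$, and the induction rule gives $t^k\le s^k$.

*Case $\eta_k=\mu$.* Take $c^k:=s^k$. Then $t^{k-1}[c^k_{x_k}/x_k]\le s^{k-1}(c^k)\le c^k$. The induction rule, applied to the component $x_k$, gives $\beta_k\to c^k_{x_k}$. Monotonicity yields $t^k\le c^k$.

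Each level uses the previous one for a single choice of values, so the derivation is short. The converse inequality is derived symmetrically, with the two cases exchanged. ∎

**Lemma 4.2 (Transfer).** *Let $f,f'$ be systems with the same levels, and let $U,V$ be closed tuples. Suppose that $\mathrm{sol}(f)\le V$ has been derived, and that local reasoning gives*
$$U\wedge f\big(V\wedge(U\to c^0),\dots,V\wedge(U\to c^k)\big)\le f'(c^0,\dots,c^k)$$
*for all closed tuples $c^j$. Then $U\wedge\mathrm{sol}(f)\le\mathrm{sol}(f')$ has a short derivation.*

*Proof.* We use induction on the number of levels. With no levels the claim is the hypothesis. Otherwise, write the solutions as $s=\eta y.g(y)$ and $s'=\eta y.g'(y)$.

Suppose that closed tuples $c,c'$ satisfy $c\le s\wedge(U\to c')$. Then $g(c)\le s\le V$, and the induction hypothesis applies to $f(\cdot,c)$ and $f'(\cdot,c')$. It gives $U\wedge g(c)\le g'(c')$.

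If $\eta=\nu$, take $c:=s$ and $c':=U\wedge s$. Then $c'\le g'(c')$, and so $c'\le s'$. If $\eta=\mu$, take $c':=s'$ and $c:=s\wedge(U\to s')$. Then $g(c)\le c$, and so $s\le c$. In either case the induction hypothesis is used once. ∎

### 4.2 Comparing the Stages of One Fixed Point

Let $h$ be a monotone map on subsets of $Q$, and put $h^\partial(Z):=Q\setminus h(Q\setminus Z)$. For a relation $r$ on $Q$, read $r(i,j)$ as "$i$ becomes true no later than $j$". A set $C$ is *$r$-closed* if $r(i,j)$ and $j\in C$ imply $i\in C$. The relation $r$ is *total* if $r(i,j)$ or $r(j,i)$ holds for all $i,j$, including $i=j$. The closed sets of a total relation form a chain.

Define $r^*(i,j)$ to mean $\neg r(j,i)$. Let $\mathrm{Cmp}_h(r)$ contain $(i,j)$ iff
$$i\in h\big(\{k: j\in h^\partial(\{l:r(k,l)\})\}\big)\quad\text{or}\quad j\in h^\partial\big(\{l: i\in h(\{k:r(k,l)\})\}\big).$$
A positive circuit for $h$ yields a positive circuit for $\mathrm{Cmp}_h$ of polynomial size.

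**Lemma 4.3.**

1. $\mathrm{Cmp}_h(r)^*\subseteq\mathrm{Cmp}_h(r^*)$.
2. *If $C$ is $r$-closed, then $h(C)$ is $\mathrm{Cmp}_h(r)$-closed.*
3. *If $r$ is a total preorder, then $(i,j)\in\mathrm{Cmp}_h(r)$ iff $j\in h(C)$ implies $i\in h(C)$ for every $r$-closed $C$.*

*Proof.* (1) By De Morgan's laws, the negation of the first clause for $r$ and $(j,i)$ is the second clause for $r^*$ and $(i,j)$.

(2) Let $j\in h(C)$ and $i\notin h(C)$. Note that $j\notin h^\partial(Q\setminus C)$. If $k\notin C$, then $\{l:r(k,l)\}\subseteq Q\setminus C$. So the argument of $h$ in the first clause is contained in $C$, and that clause fails. If $l\in C$, then $\{k:r(k,l)\}\subseteq C$. So the argument of $h^\partial$ in the second clause is contained in $Q\setminus C$, and that clause fails too.

(3) One direction is (2). For the other, first suppose that $j\notin h(Q)$. Then $j\in h^\partial(\emptyset)$, and the second clause holds. Otherwise, let $C$ be the least closed set with $j\in h(C)$. For $k\in C$, the set $\{l:\neg r(k,l)\}$ is closed and properly contained in $C$. Hence $j\in h^\partial(\{l:r(k,l)\})$. The argument of $h$ in the first clause therefore contains $C$. As $i\in h(C)$, that clause holds. ∎

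Let $\varphi(y;y')$ be a $Q$-tuple of positive Boolean combinations of $y$, $y'$ and closed formulae. We call $\varphi$ *acyclic* if its dependence on $y$ is acyclic. The equation $y=\varphi(y;y')$ then has a unique solution $y=h(y')$, given by a positive circuit.

**Lemma 4.4 (Chain Lemma).** *For acyclic $\varphi$, one can construct closed tuples $c^0,\dots,c^n$ and short derivations of $c^0\equiv\varphi(c^0;\mathtt Xc^0)$, of $c^n\equiv\bot$, and, for $i<n$, of*
$$c^{i+1}\le c^i,\qquad c^i\le\varphi(c^i;\mathtt Xc^i),\qquad \mathtt F\big(c^i\le\varphi(c^i;\mathtt Xc^{i+1})\big).$$

*Proof.* Put
$$a:=\mu y.h(\mathtt Xy),\qquad \hat h:=a\wedge h,\qquad R:=\nu r.\mathrm{Cmp}_{\hat h}(\mathtt Xr),$$
where $r$ is a tuple of $n^2$ variables. We write $h_t$ and $\hat h_t$ for the maps determined by the values of the closed formulae at position $t$.

*$R$ is a total preorder.* Lemma 4.3(1) gives $R^*\le\mathrm{Cmp}_{\hat h}(\mathtt XR^*)$. The induction rule yields $R^*\le R$, which is totality.

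Let $R^+$ be the transitive closure of $R$, computed by a circuit. At each position it is a total preorder with the same closed sets as $R$. Suppose $R^+_t(i,j)$. For every closed set $C$ at $t+1$, the set $\hat h_t(C)$ is closed at $t$ by Lemma 4.3(2). So it contains $i$ if it contains $j$. Lemma 4.3(3) now gives $R^+\le\mathrm{Cmp}_{\hat h}(\mathtt XR^+)$, and the induction rule yields $R^+\le R$.

*The chain.* By Lemma 4.3(3), the closed sets at $t$ are exactly $\emptyset$, $Q$, and the sets $\hat h_t(C)$ for $C$ closed at $t+1$. In particular, $a_t=\hat h_t(Q)$ is closed.

Let $c^0_t,c^1_t,\dots,c^n_t$ list the closed subsets of $a_t$ in strictly decreasing order, padded with copies of $\emptyset$. These sets are computed from $R$ and $a$ by circuits of polynomial size. We have $c^0_t=a_t$ and $c^n_t=\emptyset$.

If $C\supseteq a_{t+1}$, then $\hat h_t(C)=a_t=h_t(a_{t+1})$. If $C\subseteq a_{t+1}$, then $\hat h_t(C)=h_t(C)$. Hence the nonempty sets among the $c^i_t$ are exactly the nonempty members of the list
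$$h_t(c^0_{t+1})\supseteq h_t(c^1_{t+1})\supseteq\dots\supseteq h_t(c^n_{t+1}).$$
A nonempty $c^i_t$ therefore equals $h_t(c^j_{t+1})$ for some $j\ge i$. This gives $c^i_t=\varphi_t(c^i_t;c^j_{t+1})$, and so $c^i\le\varphi(c^i;\mathtt Xc^i)$.

*The eventuality.* Let $H$ be the formula $c^i\le\varphi(c^i;\mathtt Xc^{i+1})$, and suppose that it fails at $t$. Then $c^i_t$ is nonempty, and $j=i$ is the only possible choice above. Thus $h_t(c^{i+1}_{t+1})$ is a closed proper subset of $c^i_t$, so
$$h_t(c^{i+1}_{t+1})\subseteq c^{i+1}_t\subsetneq a_t.$$
Consequently $\mathtt G\neg H$ implies $\mathtt G(h(\mathtt Xc^{i+1})\le c^{i+1})$. By relativized induction it implies $a\le c^{i+1}$, contradicting the proper inclusion. We have derived $\mathtt FH$. ∎

### 4.3 Removing the Nesting

In the next statement, values at the target $q'$ of a temporal edge are read one position later than values at its source $q$. An edge $e$ is *permitted* at a position if the formula $P_e$ holds there.

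**Theorem 4.5 (Signature Theorem).** *From a stock one can construct in polynomial time*

- *closed formulae $P_e$ for all edges $e$, and closed formulae $H_1,\dots,H_m$;*
- *a closed tuple $\rho_k(q)$, read as a number, for every vertex $q$ and $\mu$-priority $k$;*
- *a circuit assigning to some numbers a* flag *in $\{1,\dots,m\}$;*

*together with $\mathsf{Koz}$-derivations of all $\mathtt FH_\ell$ and of the following statements.*

**(S1)** *$T_q\to\gamma_q((P_e)_e)$, and $T_{q'}$ holds at the target of every permitted edge.*

**(S2)** *If an edge $e$ from $q$ to $q'$ is permitted and has priority at most $k$, then $\rho_k(q')\preceq\rho_k(q)$.*

**(S3)** *Suppose that equality holds in (S2). If $\rho_k(q)$ has no flag, then $e$ has priority less than $k$. If it has the flag $\ell$, then $e$ is local or $H_\ell$ is false.*

*Proof.* For $k=d,\dots,0,-1$ we construct a system $f$ with levels $0,\dots,k$ and derive every component of $\mathrm{sol}(f)$. The system has the form
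$$f_q=T_q\to\gamma_q\big((\alpha_e\vee(\kappa_e\wedge\xi_e))_e\big).$$
The closed formula $\alpha_e$ says that $e$ has already been permitted, and $\kappa_e$ says that it is still undecided. For edges of priority greater than $k$, we have $\kappa_e=\bot$ and omit the second disjunct.

*Initial system.* Let $\alpha_e:=\bot$, and let $\kappa_e$ say that $T_{q'}$ holds at the target of $e$. Lemma 4.1, and Lemma 4.2 with $U=V=T$, give $T\le\mathrm{sol}(f)$. Equation (1) gives $\neg T\le\mathrm{sol}(f)$.

Now let $f$ have top level $k\ge0$, and write $\mathrm{sol}(f)=\eta_ky.g(y)$. We define the next system $f'$ by giving its formulae $\alpha'_e$ and $\kappa'_e$.

*Case $\eta_k=\nu$.* For edges of priority $k$, put $\alpha'_e:=\alpha_e\vee\kappa_e$ and $\kappa'_e:=\bot$. Leave the other edges unchanged. Unfolding and monotonicity give $g(\top)$, and Lemma 4.2 with $U=V=\top$ gives $\mathrm{sol}(f')$. We assign every vertex the *layer* $\lambda_k:=0$, and call this layer *stable*.

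*Case $\eta_k=\mu$.* Obtain $\varphi(y;y')$ from $f$ by replacing $\xi_e$ with $y_{q'}$ for local edges, and with $y'_{q'}$ for temporal edges. Then $\varphi$ is acyclic. Abbreviate $\varphi(y;\mathtt Xy)=f(y,\dots,y)$ by $\varphi(y)$.

Put $u_0:=\bot$. For $j=0,\dots,n+1$, apply the Chain Lemma to $u_j\vee\varphi$, obtaining tuples $c_j^0,\dots,c_j^n$. Set
$$a_j:=c^0_j,\qquad u_{j+1}:=a_j\vee g(a_j).$$
Thus $a_j\equiv u_j\vee\varphi(a_j)$, and $u_j\le a_j\le u_{j+1}$.

We claim that $u_j\le\varphi(u_j)$ and $a_j\equiv\varphi(a_j)$. The first statement is trivial for $j=0$, and it implies the second. By (1),
$$g(a_j)\equiv f(g(a_j),\dots,g(a_j),a_j)\le\varphi(u_{j+1}).$$
Together with $a_j\le\varphi(a_j)$, this gives the first statement for $j+1$.

Next we derive every component of $a_n$. For $j\le n$, let $E_j$ be the formula $a_{j+1}\le a_j$. Since $|Q|=n$, some $E_j$ holds at each position. Both $a_j$ and $a_{j+1}$ solve the acyclic equation $y=\varphi(y;\mathtt Xy)$, so $\mathtt XE_j\to E_j$. Hence $\mathtt F\neg E_j\to\mathtt{FG}\neg E_j$. If every $E_j$ failed at some time, all would eventually fail together, which is impossible. So we have derived $\bigvee_j\mathtt GE_j$.

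Now $\mathtt GE_j$ implies $\mathtt G(g(a_j)\le a_j)$. By relativized induction, it implies $\mathrm{sol}(f)\le a_j\le a_n$. As $\mathrm{sol}(f)$ has been derived, so has $a_n$.

List the tuples
$$u_j\le u_j\vee c_j^{n-1}\le\dots\le u_j\vee c_j^0\equiv a_j\qquad(j=0,\dots,n)$$
as one increasing chain $w_0,w_1,\dots$, which runs from $\bot$ to $\top$. At each position, the *layer* $\lambda_k(q)$ is the least $\ell$ such that the $q$-component of $w_\ell$ is true. Layers are of two kinds.

- If $w_\ell=u_{j+1}$, so that $w_{\ell-1}\equiv a_j$, then $\ell$ is *stable*.
- If $w_\ell=u_j\vee c^i_j$, so that $w_{\ell-1}\equiv u_j\vee c_j^{i+1}$, then $\ell$ is *transient*. We let $H_{k,\ell}$ be $c^i_j\le u_j\vee\varphi(c^i_j;\mathtt Xc^{i+1}_j)$. The Chain Lemma derives $\mathtt FH_{k,\ell}$.

For an edge $e$, let $\lambda$ and $\lambda'$ be the layers of its source and target. Let $\alpha'_e$ hold if $\alpha_e$ holds, or if $\kappa_e$ holds together with one of the following conditions:

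(i) $\lambda'<\lambda$;

(ii) $\lambda'=\lambda$ is transient, and $e$ is local or $H_{k,\lambda}$ is false.

Let $\kappa'_e$ hold if $\kappa_e$ holds, $\lambda'=\lambda$ is stable, and $e$ has priority less than $k$.

To derive $\mathrm{sol}(f')$, it suffices to derive $U\le\mathrm{sol}(f')$ for each tuple $U:=w_\ell\wedge\neg w_{\ell-1}$.

Suppose that $\ell$ is transient and that $U_q$ holds. Then $\varphi_q(c_j^i;\mathtt Xc_j^i)$ holds. If $H_{k,\ell}$ is true, then $\varphi_q(c_j^i;\mathtt Xc_j^{i+1})$ holds as well, and we use this formula instead. Every edge whose term is true in the formula used satisfies $\alpha'_e$. So $f'_q$ holds for all values of its variables, and (1) applies.

Suppose that $\ell$ is stable. Then $U\le g(a_j)\le w_\ell$. We apply Lemma 4.2 to the systems $f(\cdot,a_j)$ and $f'$, with $V:=w_\ell$. To check its hypothesis, consider an edge whose source lies in layer $\ell$ and whose term on the left is true. If $\alpha_e$ holds, so does $\alpha'_e$. Otherwise $\kappa_e$ holds, and there are two possibilities.

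- If $e$ has priority $k$, its target lies in $a_j$, so (i) holds.
- If $e$ has lower priority, its target lies in $V$. Then either (i) holds, or the target lies in $U$. In the latter case $\kappa'_e$ holds and the value substituted for $\xi_e$ on the right is true.

So the term on the right is true, and we obtain $U\le\mathrm{sol}(f')$. This completes the case.

*The signatures.* Let $P_e$ be the final $\alpha_e$. The final system has no variables, so it gives the first half of (S1). The second half holds because $P_e$ implies the initial $\kappa_e$.

Let $\rho_k(q)$ encode the tuple $(\lambda_d(q),\dots,\lambda_k(q))$ in blocks of fixed length, padded with zeros to $d$ blocks. If the tuple has a transient entry, replace all entries after the first such entry by $0$. Its flag is then the level and value of that entry. The formulae $H_1,\dots,H_m$ enumerate the $H_{k,\ell}$, together with $\top$.

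Consider a permitted edge of priority at most $k$. It entered $\alpha$ at some level $j$, and was undecided at all higher levels. So its priority is at most $j$, and at every level above $j$ its two ends have the same stable layer. One of the following cases applies.

- If $j<k$, the two signatures are equal and unflagged, and the priority is less than $k$.
- If $j\ge k$, then $j$ is a $\mu$-priority. For otherwise the edge would have priority $j$, forcing $j=k$. In case (i) the signature strictly decreases. In case (ii) the signatures are equal and flagged by $(j,\lambda)$, and $e$ is local or $H_{j,\lambda}$ is false.

This proves (S2) and (S3).

There are $d+1$ levels. Each uses polynomially many templates of polynomial size, and refers to earlier levels only through closed formulae. Hence the construction takes polynomial time. ∎

The system $f'$ treats all stable layers at once. Treating them by separate recursive calls would multiply the size at every level.

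## 5 From Cyclic Proofs to Inductive Proofs

A counter-model determines a branch of a cyclic proof, but a future-tense formula cannot record which node that branch has reached. We therefore consider all nodes that the current position refutes, and use the least of their ranks.

**Theorem 5.1.** *An annotated cyclic proof of a guarded formula $A$, possibly with cuts, can be transformed in polynomial time into a $\mathsf{Koz}$-proof of $A$.*

*Proof.* Apply Theorem 4.5 to the stock of the proof, and let $r$ be the largest component index in any sequent. All notions below are Boolean circuits of polynomial size, applied to the formulae of Theorem 4.5 at polynomially many consecutive positions. All claims about them are obtained by local reasoning.

*Decomposing the proof.* Number the strongly connected components of the proof so that arcs between different components decrease the number. For each component containing an arc, choose a name that all its arcs preserve and one of them resets. Delete the arcs of the component that reset this name, and decompose the remainder of the component recursively.

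This takes polynomial time. It assigns to each node a sequence $s_1,z_1,s_2,z_2,\dots,s_p$ of component numbers and names. For every arc, there is a depth $i$ such that the sequences of its two ends agree before $s_i$, the arc preserves $z_1,\dots,z_{i-1}$, and one of the following holds:

(a) the arc decreases $s_i$;

(b) both ends have the same $s_i$, and the arc resets $z_i$.

*Live nodes.* Call $v$ *live* at $t$ if $T_q$ holds at $t+i$ for every $(i,q)\in\mathcal G_v$. By duality, no axiom is live.

Every live node has a live premise whose links use only permitted edges. For the disjunction and step rules this follows from (S1), and for cut from duality. For shift, the premise is live at $t+1$. Always choose the first such premise. This defines a path from each live node. Since every cycle contains a shift, the path reaches position $t+1$ after polynomially many arcs.

*The measure of a name.* Let $z$ be a name of priority $k$, defined at a live node $v$. Its *top* is the largest value of $\rho_k(q)$ at $t+i$, for $(i,q)\in S_v$. Its *measure* is the pair (top, $\epsilon$), ordered lexicographically. Here $\epsilon=1$ if the top is unflagged and is attained on $D_v$, and $\epsilon=0$ otherwise.

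Suppose that the chosen arc $v\to w$ preserves $z$. By (S2), the top does not increase. Suppose that it stays the same and is unflagged, and that a member of $D^+$ attains it. The link witnessing membership in $D^+$ has this same signature at its other end, so by (S3) it does not have priority $k$. It therefore comes from $D_v$, and $\epsilon=1$ at $v$.

It follows that the measure does not increase. It also follows that a reset strictly decreases the measure, unless the top is flagged and unchanged. For if an unflagged top is unchanged by a reset, then $D^+=S_w$ forces $\epsilon=1$ at $v$, while $D_w=\emptyset$ gives $\epsilon=0$ at $w$.

*The rank of a node.* In the sequence of a live node, replace each name by its measure. Cut the sequence off after the first measure with a flagged top, and pad it with zeros to a fixed length. Finally, append that flag, or $0$ if there is none. The result, read as a number, is the *rank* of the node. The rank determines the name at which the sequence was cut off, if any.

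Compare the ranks at the two ends of a chosen arc, entry by entry. The measures of $z_1,\dots,z_{i-1}$ do not increase. If they are all unchanged and unflagged, then (a) gives a strict decrease, and so does (b) unless the top of $z_i$ is flagged and unchanged. We conclude:

$(\ast)$ The rank never increases along a chosen arc. If it stays the same, then it was cut off at a name that the arc preserves, and the top of that name is flagged and unchanged.

*The descent.* Let $I$ say that some node is live, and let $M$ be the least rank of a live node. By $(\ast)$ we derive $I\to(\mathtt XI\wedge\mathtt XM\preceq M)$.

Suppose that $I$ holds at $t$ and that $M$ has the same value at $t$ and $t+r+1$. Follow the path from a node of least rank through $r+1$ shifts. Its rank is constant. By $(\ast)$, one name is preserved throughout, with a constant top whose flag $\ell$ is the last entry of $M$.

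Take a member attaining this top at the end of the path, and follow links backward through the sets $S_v$. By (S2), all members on this chain have the top as their signature. The chain starts at a position at most $t+r$ and ends at a position at least $t+r+1$. It therefore uses a permitted temporal edge leaving position $t+r$. By (S3), $H_\ell$ is false at $t+r$.

We have derived
$$(I\wedge\mathtt X^{r+1}M\equiv M)\to\bigvee_\ell\big(\sigma_\ell(M)\wedge\neg\mathtt X^rH_\ell\big),$$
where $\sigma_\ell(M)$ says that the last entry of $M$ is $\ell$. Necessitation and the scheme $\mathtt{XF}B\to\mathtt{FX}B$ give $\mathtt{FX}^rH_\ell$. Lemma 3.3 now yields $\neg I$. In particular, the root is not live, and $A$ follows by duality. ∎

## 6 The Length of Inductive Proofs

### 6.1 From Circuits to Proofs

A *local description* of a closed formula $A$ consists of a closed tuple $\Theta$ and a Boolean circuit $\Lambda(\theta,\theta')$. The tuple has distinguished entries $\neg A,H_1,\dots,H_m$, where $m\ge1$. We require the following.

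- The formulae $\Lambda(\Theta,\mathtt X\Theta)$ and $\mathtt FH_\ell$ come with derivations.
- Suppose that $\theta_0,\theta_1,\dots$ are bit vectors satisfying $\Lambda(\theta_t,\theta_{t+1})$ for all $t$, that the entry $\neg A$ is true in $\theta_0$, and that each entry $H_\ell$ is true infinitely often. Then $A$ is not valid.

**Lemma 6.1.** *A local description of a guarded formula can be constructed in polynomial time. The same holds for LTL formulae, with all derivations in $\mathsf{Koz}_{\mathtt U}$.*

*Proof.* For guarded $A$, rename its variables so that $\{A,A^\partial\}$ is a stock. Let $\Theta$ consist of $\neg A$, the atoms of $A$, the formulae $T_q$, and the formulae constructed in Theorem 4.5. Let $\Lambda$ express (S1)–(S3) and $\neg A\to T_{A^\partial}$.

Given a sequence of bit vectors as above, consider the word that it assigns to the atoms. Starting from $(A^\partial,0)$, let Verifier follow permitted edges. By (S1), she can always do so, her opponent has only permitted moves, and she wins all finite plays.

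Suppose that the largest recurring priority of an infinite play is a $\mu$-priority $k$. By (S2), $\rho_k$ is eventually constant along the play. If its final value is unflagged, a late edge of priority $k$ contradicts (S3). If it has the flag $\ell$, choose a late position at which $H_\ell$ is true. The play leaves that position by a temporal edge, again contradicting (S3). So Verifier wins, and the word falsifies $A$.

For LTL we use the usual tableau. Let $\Theta$ contain the subformulae of $\neg A$, and let $\Lambda$ express the clauses for the Boolean connectives, for $\mathtt X$, and for the unfolding of until. The formulae $H_\ell$, also placed in $\Theta$, are $\top$ and the implications $(B\,\mathtt U\,C)\to C$. Induction on subformulae shows that any sequence as above records their true values. ∎

**Theorem 6.2.** *Every valid guarded formula has a $\mathsf{Koz}$-proof, and every valid LTL formula has a $\mathsf{Koz}_{\mathtt U}$-proof, with polynomially many applications of the induction rules. If* PSPACE ⊆ NP/poly*, these proofs can be taken to have polynomially many lines.*

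*Proof.* Take a local description of the valid formula $A$, and regard $\Lambda$ as a directed graph on bit vectors. Let $I(\theta)$ say that $\theta$ is reachable from a vector whose entry $\neg A$ is true. Paths of length zero are allowed.

Suppose that $I(\theta)$ holds. Since $A$ is valid, there is an $\ell$ such that no edge inside the strongly connected component of $\theta$ starts at a vector with $H_\ell$ true. Let $\ell(\theta)$ be the least such index. Let $M(\theta)$ be the number of vectors reachable from $\theta$, followed by $\ell(\theta)$. If $I(\theta)$ fails, put $M(\theta):=0$.

Consider an edge from $\theta$ to $\theta'$ with $I(\theta)$. Then $I(\theta')$ holds. Either the edge leaves the component and the count decreases, or it stays inside, $M$ is unchanged, and $H_{\ell(\theta)}$ is false at $\theta$.

Express the bits of $(I,M)$ by a tuple $V$ of Boolean formulae, of any size. The premises of Lemma 3.3, with $D=1$, are then tautological consequences of $\Lambda(\Theta,\mathtt X\Theta)$, the formulae $\mathtt FH_\ell$, and
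$$\mathtt XV(\Theta)\equiv V(\mathtt X\Theta).\tag{2}$$
That lemma gives $\neg I(\Theta)$, and hence $A$. Apart from the derivation of (2), the proof has polynomially many lines. Formula (2) is derivable without induction, by distributing $\mathtt X$. This proves the first claim.

The value $V(\theta)$ is computable from $A$ and $\theta$ in polynomial space. If PSPACE ⊆ NP/poly, there is therefore a circuit $C$ of polynomial size such that $v=V(\theta)$ iff $C(\theta,v,w)$ holds for some $w$. Let $W(\theta)$ be a tuple of Boolean formulae, again of any size, that selects such a $w$.

The formula $C(\Theta,V(\Theta),W(\Theta))$ is an instance of a tautology. Apply necessitation, and distribute $\mathtt X$ over the gates of $C$ only. In polynomially many lines, this gives
$$C(\mathtt X\Theta,\mathtt XV(\Theta),\mathtt XW(\Theta)),$$
of which (2) is a tautological consequence. ∎

In particular, this gives a proof of Kaivola's completeness theorem, for guarded formulae and the present system, that uses no determinization.

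### 6.2 From Proofs to Circuits

For the converse, we show that a proof with few lines imposes few constraints on the meaning of $\mathtt X$. The formulae in the proof may be arbitrarily large, and need not be guarded.

**Lemma 6.3.** *For every language $L$ in* PSPACE *there are unsatisfiable guarded LTL formulae $N_n$, of length polynomial in $n$, with the following property. If $\neg N_n$ has a $\mathsf{Koz}$-proof with $s$ lines, then $\{0,1\}^n\setminus L$ has a nondeterministic circuit of size $O((s+n)^2)$.*

*Proof.* Fix a deterministic machine deciding $L$ in polynomial space, whose halting configurations remain unchanged. Encode its input by atoms $p_1,\dots,p_n$, and its configuration by further atoms.

Let $\mathit{Init}$, $\mathit{Acc}$ and $\mathit{Rej}$ say that the configuration is initial for the input, accepting, or rejecting. Put
$$\mathit{Same}:=\bigwedge_i\big((p_i\wedge\mathtt Xp_i)\vee(\neg p_i\wedge\mathtt X\neg p_i)\big).$$
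Let $\mathit{Step}$ say that $\mathit{Same}$ holds and that the next configuration is the successor of the present one. It can be written as a positive combination, of polynomial length, of literals and $\mathtt X$-prefixed literals. Define
$$J:=\mathit{Init}\wedge(\mathit{Step}\,\mathtt U\,\mathit{Rej}),\qquad N_n:=\mathit{Init}\wedge\big(\mathit{Step}\,\mathtt U\,(\mathit{Acc}\wedge\mathit{Same}\wedge\mathtt XJ)\big).$$
The formula $N_n$ says that the same input is first accepted and then rejected, so it is unsatisfiable.

Given a proof of $\neg N_n$, let $\mathcal R$ consist of $\top$, $J$, the literals $p_i$ and $\neg p_i$, and the following formulae:

- $A$, $B$ and $A\to B$, for each axiom $\mathtt X(A\to B)\to(\mathtt XA\to\mathtt XB)$ in the proof;
- $A$ and $\neg A$, for each axiom $\mathtt X\neg A\leftrightarrow\neg\mathtt XA$ in the proof.

Thus $|\mathcal R|=O(s+n)$. Call $b:\mathcal R\to\{0,1\}$ *admissible* if it meets three conditions:

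- $b(\top)=1$;
- $b(A)\le b(B)$ whenever $A\to B$ is valid;
- each of the axioms above becomes true when $\mathtt XA$ is given the value $b(A)$, for $A\in\mathcal R$.

Admissibility is a conjunction of $O((s+n)^2)$ clauses, each with at most three literals. It therefore suffices to prove, for $u\in\{0,1\}^n$:

> $u\notin L$ iff some admissible $b$ assigns $1$ to $J$ and to all input literals true under $u$.

If $u\notin L$, take the truth values at the start of the word encoding the rejecting computation.

Conversely, suppose that such a $b$ exists and that $u\in L$. Let $\omega_0,\dots,\omega_j$ be the accepting computation. Form a structure whose points are all infinite words, together with these configurations. A word satisfies the atoms of its first letter, and $\omega_i$ satisfies the atoms encoding it and $u$. For a set $Z$ of points, define $\mathtt XZ$ as follows.

- A word belongs to $\mathtt XZ$ iff its tail belongs to $Z$.
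- For $i<j$, we have $\omega_i\in\mathtt XZ$ iff $\omega_{i+1}\in Z$.
- We have $\omega_j\in\mathtt XZ$ iff, for some $A\in\mathcal R$ with $b(A)=1$, the set $Z$ contains all words satisfying $A$.

This operator is monotone, so all fixed points have their Knaster–Tarski interpretations. Restriction to the set of words commutes with $\mathtt X$, complements, and arbitrary unions and intersections. Hence formulae keep their usual meanings on words. By admissibility, for each $A\in\mathcal R$ the point $\omega_j$ satisfies $\mathtt XA$ iff $b(A)=1$.

Every line of the proof is now true at every point. Tautologies, modus ponens, the fixed-point axioms and the induction rules are sound for any monotone $\mathtt X$. Necessitation is sound because $b(\top)=1$. The $\mathtt X$-axioms occurring in the proof hold at $\omega_j$ by admissibility, and elsewhere because each point has a unique successor.

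However, $\omega_j$ satisfies $\mathit{Acc}\wedge\mathit{Same}\wedge\mathtt XJ$, and all earlier configurations satisfy $\mathit{Step}$. So $\omega_0$ satisfies $N_n$, a contradiction. ∎

**Theorem 6.4.** *The following are equivalent, where the polynomials are in the length of the formula proved.*

1. PSPACE ⊆ NP/poly.
2. *Every valid LTL formula has a $\mathsf{Koz}_{\mathtt U}$-proof with polynomially many lines.*
3. *Every valid guarded formula has a $\mathsf{Koz}$-proof with polynomially many lines.*

*Proof.* Theorem 6.2 shows that (1) implies (2) and (3).

Each of (2) and (3) gives $\mathsf{Koz}$-proofs of $\neg N_n$ with polynomially many lines. For (3), prove $N_n^\partial$ and use duality. By Lemma 6.3, the complement of every language in PSPACE then lies in NP/poly. Since PSPACE is closed under complement, (1) follows. ∎

## 7 Concluding Remarks

Several questions remain open.

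First, $\mathsf{Koz}$ takes all propositional tautologies as axioms. Those used in Theorem 5.1 express elementary facts about finite orders and monotone circuits. We expect them to have short extended Frege proofs, which would make the translation a simulation in the sense of Cook and Reckhow, but we have not verified this.

Second, our translation uses simultaneous fixed points even when the cyclic proof has none, and it assumes guardedness. It would be useful to know whether either feature can be removed at polynomial cost.

Third, Theorem 5.1 relies on annotations. For cyclic proofs that satisfy only the global trace condition, Theorem 6.2 bounds the number of inductions needed for the same conclusion, but not the size of the invariants. Determining that size would measure how much of an inductive proof is already contained in the annotation of a cycle.
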